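# A Shapley–Folkman Theorem for Local Minima with Application to Projection onto Nonconvex Minkowski Sums

Claude

*Autonomous unpublished manuscript*

**Abstract**

Block descent for projecting onto a Minkowski sum of nonconvex sets is known to reach a critical point. We study when it reaches the projection. The deciding condition is Banchoff's two-piece property, which holds for spheres and for standard rank, orthogonality and spectral constraints. Take $k$ such sets of diameter at most $D$ in $\mathbb R^d$. From any initial value, block descent with a small random perturbation drives the residual to zero at every point of depth at least $(d-1)D$ in the convex hull of the sum. Elsewhere it finds the distance to the sum up to a factor arbitrarily close to one and an additive error $O(\sqrt d\,D)$, independent of $k$. The depth is optimal, the two-piece property is necessary, and no smoothness is assumed. The proof rests on a Shapley–Folkman theorem for local minima. We also prove a Lefschetz theorem showing that the exact decompositions form a connected set at depth $dD$.

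## 1. Introduction

Many models in learning and signal processing represent a target as a sum of constrained parts. Let $C_1,\dots,C_k\subset\mathbb R^d$ be nonempty compact sets of diameter at most $D$. The representable targets form the Minkowski sum $S=C_1+\cdots+C_k$. With $\mathcal C=C_1\times\cdots\times C_k$ and $\Sigma a=a_1+\cdots+a_k$, projecting a point $x$ onto $S$ means solving

$$\min_{a\in\mathcal C}\|r(a)\|,\qquad r(a)=x-\Sigma a.\tag{P}$$

Lange, Won & Xu (2019) attack (P) by block descent, which needs only the projections onto the individual sets. For convex sets they prove that it finds the projection. For subanalytic nonconvex sets they add a viscosity term and, following Attouch et al. (2010), prove convergence to a critical point. Their analysis does not say how good that point is. The question matters in problems such as the following.

**Unit-modulus least squares** Minimizing $\|x-\Phi z\|$ over complex vectors with $|z_i|=1$ is projection onto a sum of circles. Mohammed & Larsson (2013) use block descent for this problem in antenna precoding. They observe that most local minima are good when there are many antennas.

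**Rank and orthogonality constraints** Fitting a sum of bounded low-rank matrices, orthogonal projectors or orthonormal frames to linear measurements is an instance of (P). Here $d$ is the number of measurements.

Criticality alone says little, even for circles in $\mathbb R^3$. Let $k$ be even and $c_i=((-1)^i,0,(2k)^{-1/2})$. Let $C_i$ be the circle with diameter $[0,c_i]$ in the plane spanned by $c_i$ and $(0,1,0)$, and put $x=\sum_ic_i\in S$. Every nonzero $b=sc_i+t(0,1,0)\in C_i$ satisfies $2\langle x,b\rangle=s<s\|c_i\|^2=\|b\|^2$. Block descent started at zero therefore never moves, and its residual is $\sqrt{k/2}$.

On the other hand, the Shapley–Folkman theorem places $S$ within distance $\sqrt d\,D$ of its convex hull $K$, however large $k$ is (Starr, 1969). That theorem controls global optima (Aubin & Ekeland, 1976). The algorithms built on it solve a convex relaxation and then round (Udell & Boyd, 2016; Dubois-Taine & d'Aspremont, 2024).

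This paper shows when the same convexification benefits local search. Say that $x$ has *depth at least* $R$ if the closed ball $\mathbb B(x,R)$ lies in $K$. We attach to each compact set a defect $\beta(C)\ge0$, which vanishes exactly when every closed half-space meets $C$ in a connected set. Our main result, Theorem 3.1, shows that Algorithm 1 solves (P) exactly in the limit, from any initial value, at every point of depth at least

$$(d-1)D+\textstyle\sum_i\beta(C_i).$$

It also bounds the error at all other points. Proposition 3.1 shows that this threshold is sharp, and that no depth suffices for sums containing many copies of a set with positive defect. Theorems 2.1 and 2.2 describe the underlying landscape without reference to an algorithm.

**Algorithm 1** Perturbed block descent for (P)

> **Input:** initial value $a^0\in\mathcal C$; viscosity $\rho>0$; tilt $v=(v_1,\dots,v_k)$ with $\eta:=2D\sum_i\|v_i\|<1$; noise parameters $\tau_0>0$ and $0<\theta\le\rho^2/(32k)$.
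>
> **For** $n=0,1,\dots$, set $a=a^n$ and perform steps 1–4 **for** $i=1,\dots,k$:
>
> 1. Set $r=x-\Sigma a$, and stop if $r=0$.
> 2. Draw $\xi_i^n$ independently and uniformly from the unit ball.
> 3. Choose $b\in P_{C_i}\big(a_i+\frac1{1+\rho}(r+\|r\|^2v_i+\tau_n\|r\|\xi_i^n)\big)$.
> 4. Set $t_{n,i}=\|b-a_i\|/\|r\|$ and $a_i\leftarrow b$.
>
> After the sweep, set $a^{n+1}=a$, $t_n^2=\sum_it_{n,i}^2$ and $\tau_{n+1}^2=\frac12\tau_n^2+\theta t_n^2$.

Here $P_C$ is the set-valued Euclidean projection. Ties are broken by any measurable rule that does not depend on future noise. Deleting the terms in $v$ and $\tau_n$ gives the algorithm of Lange, Won & Xu. The parameters $v,\tau_0,\theta$ may be arbitrarily small.

## 2. Minkowski Projections for Two-Piece Sets

We write $\sigma_C$ for the support function of $C$, so that $\sigma_K=\sum_i\sigma_{C_i}$, and we put $\delta=\operatorname{dist}(x,K)$. A point $a\in C$ belongs to $P_C(w)$ if and only if

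$$2\langle w-a,b-a\rangle\le\|b-a\|^2\qquad\text{for all }b\in C.\tag{1}$$

**Definition 2.1.** *A compact set $C$ has the* two-piece property *(Banchoff, 1971) if its intersection with every closed half-space is connected or empty. Its* defect *is*

$$\beta(C)=\sup\{\sigma_C(u)-\langle u,c\rangle:\ \|u\|=1,\ c\text{ is a strict local maximizer of }\langle u,\cdot\rangle\text{ on }C\}.$$

Isolated points count as strict local maximizers, and $\beta(C)\le\operatorname{diam}C$. The next equivalence is standard in the theory of tight sets.

**Lemma 2.1.** *A nonempty compact set has the two-piece property if and only if its defect is zero.*

*Proof.* A strict local maximizer $c$ is an isolated point of $C\cap\{\langle u,\cdot\rangle\ge\langle u,c\rangle\}$. If this slice is connected, it equals $\{c\}$, and $c$ is a global maximizer.

Conversely, suppose $C\cap\{\langle u,\cdot\rangle\ge t\}$ splits into two disjoint nonempty compact sets. Enclose them in open sets $O_1,O_2$ with disjoint closures. Then $\langle u,\cdot\rangle<t$ on $C\cap\partial O_j$. For $u'$ near $u$, the maximum of $\langle u',\cdot\rangle$ on $C\cap\overline{O_j}$ is therefore attained only in $O_j$. Support functions are differentiable almost everywhere, so we may choose $u'$ with unique maximizers on both of these sets and on $C$. This gives two strict local maximizers, at most one of which is global. □

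Convex sets, spheres of positive dimension and edge graphs of polytopes have the two-piece property. So do $SO(n)$, the Stiefel manifolds $\{X\in\mathbb R^{n\times p}:X^TX=I\}$ with $p<n$, and the symmetric matrices with prescribed spectrum (Takeuchi & Kobayashi, 1968). The property passes to affine images.

It also holds for $\{X:\operatorname{rank}X\le p,\ \|X\|_F\le1\}$. Indeed, the slice $\langle Y,X\rangle\ge t$ is star-shaped if $t\le0$. If $t>0$, each of its points is joined by a segment to some $\Pi Y/\|\Pi Y\|_F$, where $\Pi$ ranges over the connected set of rank-$p$ projectors with $\langle YY^T,\Pi\rangle\ge t^2$.

**Definition 2.2.** *Let $\beta=\sum_i\beta(C_i)$. For a unit vector $u$, let $\omega_j(u)$ be the largest sum of at most $j$ of the widths $\sigma_{C_i}(u)+\sigma_{C_i}(-u)$. The point $x$ is* deep *if*

$$\sigma_K(u)-\langle u,x\rangle\ge\omega_{d-1}(u)+\beta\qquad\text{for all unit }u.\tag{2}$$

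Since $\omega_j\le jD$, every point of depth at least $(d-1)D+\beta$ is deep.

### 2.1. Local Minima

For smooth sets, our argument compares the number of directions of unfavorable curvature with the rank of the coupling between blocks. A similar count appears in the analysis of low-rank semidefinite programs (Boumal et al., 2016). To make curvature available for arbitrary compact sets, we combine Alexandrov's theorem with a generic linear tilt, an idea from the theory of viscosity solutions (Jensen, 1988). Through Theorem 2.1, the sets $C_i$ may lie in spaces of different dimensions.

Let $P=P_{\mathcal C}$ and $h(w)=\max_{b\in\mathcal C}\{\langle w,b\rangle-\frac12\|b\|^2\}$. The function $h$ is convex, and the maximum is attained exactly on $P(w)\subset\partial h(w)$. By the Alexandrov–Mignot theorem (Rockafellar & Wets, 2009, 13.42 and 13.51), almost every $w$ is a *smooth point*. This means that $P(w)=\{a\}$ and that, for some symmetric $M\succeq0$,

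$$\begin{aligned}h(w+z)&=h(w)+\langle a,z\rangle+\tfrac12\langle z,Mz\rangle+o(\|z\|^2),\\ b&=a+Mz+o(\|z\|)\quad\text{uniformly in }b\in P(w+z).\end{aligned}\tag{3}$$

Since $h$ is separable, $M$ is block diagonal.

Let $g$ be $C^2$ and $\gamma>0$ be $C^1$ on an open set $U$. For a tilt $v$, put $F=g-\langle v,\cdot\rangle$. Call $a\in\mathcal C\cap U$ a *fixed point* if

$$a\in P(w),\qquad w=a+\gamma(a)p,\qquad p=v-\nabla g(a).$$

If $w$ is smooth, let $T$ be the range of $M$, let $\Pi$ be the orthogonal projector onto $T$, and put $G=\nabla^2g(a)$. Define symmetric operators on $T$ by

$$W=\gamma(a)^{-1}(M^{-1}-I),\qquad H=\Pi G+W.$$

The fixed point is *regular* if $w$ is smooth and $H$ is nonsingular. An operator on the zero space counts as positive definite. Note that $Mp=0$, because $a\in P(w-tp)$ for small $t>0$.

**Lemma 2.2.** *For almost every $v$, every fixed point is regular and isolated among the fixed points.*

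*Proof.* For $\lambda>1$, let $\Omega_\lambda$ be the closed set of all $w$ for which some $a\in\mathcal C$ satisfies

$$2\lambda\langle w-a,b-a\rangle\le\|b-a\|^2\qquad\text{for all }b\in\mathcal C.$$

Such a point has $P(w)=\{a\}$. Adding the inequalities for two pairs $(w,a)$ and $(w',a')$ gives $(1-1/\lambda)\|a'-a\|^2\le\langle w'-w,a'-a\rangle$. Hence $P$ is Lipschitz on $\Omega_\lambda$.

The Borel sets $N_\lambda=\Omega_\lambda\setminus\bigcup_{\mu>\lambda}\Omega_\mu$ are disjoint, so at least one is null. The Lipschitz map $w\mapsto P(w)+\frac\lambda2(w-P(w))$ carries $N_\lambda$ onto $N_2$. Thus $N_2$ is null.

On $\{w\in\Omega_\lambda:P(w)\in U\}$, define the locally Lipschitz maps

$$V_s(w)=\nabla g(P(w))+s\,\frac{w-P(w)}{\gamma(P(w))},\qquad s=1,2.$$

Let $a$ be a fixed point for $v$. By (1), the midpoint $(a+w)/2$ lies in $\Omega_2$. If it lies in $N_2$, then $v$ belongs to the null set $V_2(N_2)$. Otherwise $w\in\Omega_{1+1/j}$ for some integer $j$, and $v=V_1(w)$.

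By the area formula (Evans & Gariepy, 1992, §3.3), a Lipschitz map between spaces of equal dimension sends null sets to null sets. It also sends the points where its derivative is singular to a null set. After discarding a null set of tilts, we may therefore assume that $w$ is smooth and that the derivative

$$J=GM+\gamma^{-1}(I-M)-\gamma^{-1}p\,(\nabla\gamma)^TM$$

of $V_1$ is nonsingular. On $T^\perp$ it equals $\gamma^{-1}I$. Since $p\in T^\perp$, we have $\Pi J=HM$ on $T$. Hence $H$ is nonsingular.

Finally, for a nearby fixed point $a'$ with the same tilt, (3) gives $0=J(w'-w)+o(\|w'-w\|)$. This forces $w'=w$ and $a'=a$. □

**Lemma 2.3.** *Let $a$ be a regular fixed point.*

*(a) For $b\in P(w+z)$, we have $F(b)-F(a)=\frac12\langle Mz,HMz\rangle+o(\|z\|^2)$.*

*(b) Suppose $H\succ0$ and $G$ has at most $m$ positive eigenvalues. Then, for all but at most $m$ indices, $a_i$ is a strict local maximizer of $\langle p_i,\cdot\rangle$ on $C_i$.*

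*Proof.* For $b=a+e\in\mathcal C$, the definition of $h$ and (3) give

$$\gamma\langle p,e\rangle+\langle z,e\rangle-\tfrac12\|e\|^2\le\tfrac12\langle z,Mz\rangle+o(\|z\|^2).\tag{4}$$

If $b\in P(w+z)$, equality holds and $e=Mz+o(\|z\|)$. Then $-\langle p,e\rangle=\frac12\langle Mz,WMz\rangle+o(\|z\|^2)$. Substituting this into $F(b)-F(a)=-\langle p,e\rangle+\frac12\langle e,Ge\rangle+o(\|e\|^2)$ proves (a).

For (b), let $E$ be the set of indices whose block $W_i$ is not positive definite. For each $i\in E$, choose a nonzero $e_i\in T$ supported in block $i$ with $\langle e_i,We_i\rangle\le0$. On the span of these vectors the form $W$ is nonpositive, so $G$ is positive definite. Therefore $|E|\le m$.

For $i\notin E$ we have $M_i\prec I$. Taking $e$ supported in block $i$ and $z=e$ in (4) gives

$$\gamma\langle p,e\rangle\le-\tfrac12\langle e,(I-M)e\rangle+o(\|e\|^2),$$

which is negative for small $e\ne0$. □

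Call a nonempty compact set $Z\subset\mathcal C$ a *trap* of $g$ if $g$ is constant on $Z$ and strictly larger at all other points of $\mathcal C$ near $Z$. A strict local minimizer is a one-point trap. We can now prove the Shapley–Folkman theorem for local minima.

**Theorem 2.1.** *Let $Z$ be a trap of $g$. Suppose that, near $Z$, the function $g$ is $C^2$ and $\nabla^2g$ has at most $m$ positive eigenvalues. Then there are $a\in Z$ and a set $E$ of at most $m$ indices such that $p=-\nabla g(a)$ satisfies*

$$\sigma_{C_i}(p_i)-\langle p_i,a_i\rangle\le\beta(C_i)\|p_i\|\qquad\text{for all }i\notin E.\tag{5}$$

*In particular, for two-piece sets, all but $m$ blocks globally minimize the linearization of $g$. If each $C_i$ lies on a sphere, (5) holds at every local minimizer near which $g$ satisfies these hypotheses.*

*Proof.* Choose a small bounded open neighborhood $O$ of $Z$ such that $Z$ is the set of minimizers of $g$ on $\mathcal C\cap\overline O$. Let $v\to0$ through tilts for which Lemma 2.2 holds with every constant $\gamma=1/j$. Let $a^v$ minimize $F$ on $\mathcal C\cap\overline O$. All cluster points of $a^v$ lie in $Z$, so eventually $a^v$ is a local minimizer of $F$ on $\mathcal C$.

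Put $p^v=-\nabla F(a^v)$. Taylor's formula gives $\langle p^v,b-a^v\rangle\le c\|b-a^v\|^2$ for nearby $b\in\mathcal C$. After increasing $c$, this holds on all of $\mathcal C$. By (1), $a^v$ is a fixed point for some $\gamma=1/j$, and hence is regular.

Lemma 2.3(a) gives $H\succeq0$, so $H\succ0$. Lemma 2.3(b) then gives (5) for the pair $(a^v,p^v)$. Pass to a subsequence along which $E$ is constant and $a^v$ converges. Inequality (5) persists in the limit.

Now suppose the sets lie on spheres and $a$ is a local minimizer. Then $a$ is a strict local minimizer of $g+\varepsilon\|\cdot-a\|^2$. On $\mathcal C$, the added term agrees with an affine function of slope $O(\varepsilon)$, which does not change the Hessian. Apply the first part and let $\varepsilon\to0$. □

For general sets, the restriction to traps is needed. If every $C_i$ is the boundary of $[-1,1]^2$ and $x=0$, then $a_i=(0,-1)$ is a local minimizer of (P) with residual $k$. It lies on a plateau that can be left without climbing.

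**Corollary 2.1.** *Every trap of (P) has residual at most $\delta+(d-1)D+\beta$. If $x$ is deep, every trap has residual zero. For sets lying on spheres, the same holds for every local minimizer.*

*Proof.* Suppose the residual is nonzero, and take $g=\log\|r\|$. With $u=r/\|r\|$,

$$-\nabla_ig=r/\|r\|^2,\qquad\nabla^2g=\Sigma^T(I-2uu^T)\Sigma/\|r\|^2.\tag{6}$$

Theorem 2.1 applies with $m=d-1$. Bounding the exceptional blocks by their widths gives $\sigma_K(u)-\langle u,\Sigma a\rangle\le\omega_{d-1}(u)+\beta$. The left side equals $\|r\|+\sigma_K(u)-\langle u,x\rangle$, which is at least $\|r\|-\delta$. If $x$ is deep, (2) gives a contradiction. □

### 2.2. Topology of the Solution Set

The absence of bad traps still allows the solutions to fall into separate clusters. The next theorem excludes this. It is an analogue of the Lefschetz hyperplane theorem, and its proof uses an incidence construction familiar from systems of quadrics (Agrachev & Lerario, 2012).

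We use sheaf cohomology with compact supports, $H_c^j$, with coefficients in $\mathbb Z/2$. On compact spaces it is Čech cohomology $H^j$. We need four standard facts about locally compact subsets of Euclidean space (Iversen, 1986, Chapters III and VII).

1. $H_c^0(X)=0$ if $X$ has no nonempty compact open subset.
2. For open $O\subset X$ there is a long exact sequence $H_c^j(O)\to H_c^j(X)\to H_c^j(X\setminus O)\to H_c^{j+1}(O)$.
3. $H_c$ satisfies the Künneth formula and commutes with increasing unions of open sets.
4. A continuous map $\pi:Y\to X$ has a spectral sequence $H_c^i(X;R^j\pi_!)\Rightarrow H_c^{i+j}(Y)$. The stalks of the sheaf $R^j\pi_!$ are the groups $H_c^j$ of the fibers.

**Theorem 2.2.** *Let all $C_i$ have the two-piece property. Let $Q\subset\mathbb R^d$ be nonempty, compact and convex, and let $Z=\{a\in\mathcal C:\Sigma a\in Q\}$. Suppose that, for an integer $\ell\ge0$,*

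$$\sigma_Q(u)+\sigma_K(-u)\ge\omega_{d-1+\ell}(u)\qquad\text{for all unit }u.$$

*Then the restriction $H^j(\mathcal C)\to H^j(Z)$ is injective for $j\le\ell$ and bijective for $j<\ell$. In particular, $Z$ is nonempty, and it is connected if $\ell\ge1$.*

*Proof.* Put $q=d+\ell$. We first show that, for each unit $u$, the set $Y_u=\{a\in\mathcal C:\langle u,\Sigma a\rangle>\sigma_Q(u)\}$ satisfies

$$H_c^j(Y_u)=0\qquad\text{for }j<q.\tag{7}$$

Let $f_i(c)=\langle u,c\rangle+\sigma_{C_i}(-u)$ be the height above the bottom of $C_i$. Then $Y_u=\{\sum_if_i(a_i)>t\}$ with $t\ge\omega_{q-1}(u)$. At each point of $Y_u$, at least $q$ heights are therefore positive.

For $\epsilon=2^{-s}$, put $n_i=\lceil f_i/\epsilon\rceil$. These functions are lower semicontinuous, and $\epsilon(n_i-1)$ increases to $f_i$ as $s\to\infty$. Thus the open sets $O_s=\{\sum_i\epsilon(n_i-1)>t\}$ increase to $Y_u$. Filter $O_s$ by the open sets $\{\sum_in_i\ge\nu\}$. This filtration is finite. Each layer $\{\sum_in_i=\nu\}$ is a disjoint union of relatively open products $\prod_i\{n_i=\nu_i\}$, and each nonempty product has at least $q$ indices with $\nu_i\ge1$.

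For such an index, $\{n_i=\nu_i\}$ is an open subset of the connected compact slice $\{c\in C_i:f_i(c)\le\nu_i\epsilon\}$. It is a proper subset, since it misses the bottom of $C_i$. By fact 1, its $H_c^0$ vanishes. By the Künneth formula, $H_c^j$ vanishes on every layer for $j<q$. Facts 2 and 3 now give (7).

Next consider the open set $Y=\{(a,u)\in\mathcal C\times\mathbb S^{d-1}:a\in Y_u\}$. Projecting onto the sphere and using (7) and fact 4 shows that $H_c^j(Y)=0$ for $j<q$.

By the separation theorem, the other projection $\pi$ maps $Y$ onto $\mathcal C\setminus Z$. Each fiber is the trace on the sphere of a nonempty open convex cone contained in an open half-space. It is therefore homeomorphic to $\mathbb R^{d-1}$, and $R^j\pi_!=0$ unless $j=d-1$. For $d\ge2$, the inclusion $Y\subset(\mathcal C\setminus Z)\times\mathbb S^{d-1}$ maps $R^{d-1}\pi_!$ to the constant sheaf $H^{d-1}(\mathbb S^{d-1})$, and this map is an isomorphism on stalks. For $d=1$, the map $\pi$ is a homeomorphism. In both cases

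$$H_c^j(\mathcal C\setminus Z)\cong H_c^{j+d-1}(Y)=0\qquad\text{for }j\le\ell.$$

Fact 2 gives the claim about restriction. The last assertion is the case $j=0$, since $\mathcal C$ is connected. □

Taking $Q=\mathbb B(x,t)$ shows that the sublevel set $\{a\in\mathcal C:\|r(a)\|\le t\}$ is connected whenever $t\ge\delta+dD$. If $x$ has depth at least $dD$, every sublevel set is connected, including the set of exact decompositions.

## 3. Perturbed Block Descent and Convergence

We return to Algorithm 1 and to arbitrary compact sets. Apply the notation of Section 2.1 with

$$U=\{r\ne0\},\qquad g=\log\|r\|,\qquad\gamma=\|r\|^2/(1+\rho).$$

By (6), the noiseless update projects $a_i-\gamma(a)\nabla_iF(a)$ onto $C_i$. The logarithm is essential: the tilt then changes $\|r\|$ only by a positive factor, so exact decompositions remain optimal. Concavity of the logarithm supplies a majorization and a descent property.

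**Lemma 3.1.** *On a run that does not stop, $L_n=F(a^n)+\frac{4k}\rho\tau_n^2$ satisfies*

$$L_n-L_{n+1}\ge\frac k\rho\tau_n^2+\frac\rho8t_n^2.\tag{8}$$

*Proof.* Consider one update, with residual $r$, displacement $\Delta$ and $t=\|\Delta\|/\|r\|$. The new block is at least as close as the old one to the point being projected. Hence

$$\langle r+\|r\|^2v_i+\tau_n\|r\|\xi_i^n,\Delta\rangle\ge\tfrac{1+\rho}2\|\Delta\|^2.$$

Since $\log y\le(y^2-1)/2$, the change in $F$ is at most

$$\frac{\frac12\|\Delta\|^2-\langle r,\Delta\rangle}{\|r\|^2}-\langle v_i,\Delta\rangle\le\tau_nt-\frac\rho2t^2\le\frac{\tau_n^2}\rho-\frac\rho4t^2.$$

Sum over the sweep, and add $\frac{4k}\rho(\tau_{n+1}^2-\tau_n^2)\le-\frac{2k}\rho\tau_n^2+\frac\rho8t_n^2$. □

Noise is a classical way to avoid unstable points (Pemantle, 1990). Results for nonsmooth problems typically use structure such as weak convexity and an active manifold (Davis & Drusvyatskiy, 2022). Here expansion (3) suffices. Linear convergence below means that the error is bounded by a decaying geometric sequence.

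**Lemma 3.2.** *Let $v$ satisfy the conclusion of Lemma 2.2. Almost surely, either the run stops, or $r(a^n)\to0$, or $a^n$ converges linearly to a regular fixed point with $H\succ0$.*

*Proof. Convergence.* Suppose the run does not stop. If $L_n\to-\infty$, then $r(a^n)\to0$. Otherwise (8) gives $\tau_n,t_n\to0$, and $F(a^n)$ has a finite limit. The residuals then stay away from zero, and the steps tend to zero. Since $P$ has a closed graph, every cluster point is a fixed point. A bounded sequence with vanishing steps has a connected cluster set. Fixed points are isolated, so $a^n$ converges to one of them, say $\bar a$.

*Linearization.* Evaluate $M,G,W,H,\gamma$ at $\bar a$. Let $G_0$ and $G_-$ be the block diagonal and strictly lower block triangular parts of $G$. Put $e^n=a^n-\bar a$ and $\bar r=r(\bar a)$. Apply (3) to the blocks in turn. The term arising from the derivative of $\gamma$ disappears because $Mp=0$, and we obtain

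$$e^{n+1}=Ae^n+\tau_nB\xi^n+o(\|e^n\|+\tau_n),\tag{9}$$

where

$$A=(I+\gamma MG_-)^{-1}M(I-\gamma G+\gamma G_-),\qquad B=\tfrac{\|\bar r\|}{1+\rho}(I+\gamma MG_-)^{-1}M.$$

The range of $A$ lies in $T$. For $e\in T$ and $\Delta=Ae-e$, the definition of $A$ rearranges to

$$(\gamma^{-1}I+W+\Pi G_-)\Delta=-He.\tag{10}$$

Since $H$ is nonsingular, so is $I-A$.

*Rate.* In this step $n$ is large, and the constants $c,c'$ may change from line to line. They depend on $\bar a$ and the parameters, but not on the run. We have $\|e^{n+1}-e^n\|\le ct_n$, so (9) and the invertibility of $I-A$ give $\|e^n\|\le c(t_n+\tau_n)$. The iterate $a^{n+1}$ is a projection of a point within $c(\|e^n\|+\tau_n)$ of $w$. For $\tilde L_n=L_n-F(\bar a)\ge0$, Lemma 2.3(a) and (8) therefore give

$$\tilde L_{n+1}\le c(t_n^2+\tau_n^2)\le c'(\tilde L_n-\tilde L_{n+1}).$$

Thus $\tilde L_n$ decays geometrically, and so do $t_n$, $\tau_n$ and $e^n$.

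The recursion for $\tau_n$ gives $t_n^2+\tau_n^2\le c\tau_{n+1}^2$, and hence $\tilde L_n\le c\tau_n^2$. Also $\|e^{n+j}\|^2+\tau_{n+j}^2\le c\tilde L_{n+j}\le c\tilde L_n$. There is thus a deterministic $\kappa$ such that, for all large $n$,

$$\|e^{n+j}\|+\tau_{n+j}\le\kappa\tau_n\qquad\text{for all }j\ge0.\tag{11}$$

*Saddles.* There are only countably many fixed points. It suffices to fix one at which $H$ has a negative eigenvalue and show that convergence to it has probability zero. From (10) we get the usual energy identity for Gauss–Seidel iteration,

$$\langle Ae,HAe\rangle-\langle e,He\rangle=-\langle\Delta,(2\gamma^{-1}I+W-G_0)\Delta\rangle\qquad(e\in T).$$

Here $\gamma^{-1}I+W=\gamma^{-1}M^{-1}\succ0$, and $G_0\prec\gamma^{-1}I$ by (6). The right side is therefore at most $-c\|e\|^2$ with $c>0$. A negative value of $\langle e,He\rangle$ thus grows geometrically in magnitude under $A$. Consequently $A$ has an eigenvalue $\lambda$ with $|\lambda|>1$.

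Let $y$ be a corresponding complex left eigenvector. Since $A$ is $B$ times a matrix, $yB\ne0$. Put $z_n=ye^n$ and $\zeta_n=yB\xi^n$. On a run converging to $\bar a$, (9) and (11) give $z_{n+1}=\lambda z_n+\tau_n\zeta_n+o(\tau_n)$. Solve this recursion backward from $z_n\to0$ and use (11). The result is

$$|\lambda z_n/\tau_n+\zeta_n|\le\kappa\sum_{j\ge1}|\lambda|^{-j}|\zeta_{n+j}|+o(1).\tag{12}$$

The $\zeta_n$ are independent, identically distributed, bounded and symmetric. They are almost surely nonzero, and their support contains zero. Choose $\alpha>0$ with $\Pr(|\zeta_n|\ge\alpha)\ge\frac12$. By symmetry, the left side of (12) is at least $\alpha$ with conditional probability at least $\frac14$, given the past. Choose $n_0$ and $\epsilon>0$ so that the first term on the right is at most $\alpha/2$ whenever $|\zeta_{n+1}|,\dots,|\zeta_{n+n_0}|\le\epsilon$.

Both events can be defined on all runs, by freezing $a^n$ and $\tau_n$ after a stop. Their intersection has conditional probability bounded below by a positive constant. Along the multiples of $n_0+1$, it therefore occurs infinitely often almost surely. This is incompatible with (12). □

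**Theorem 3.1.** *Let $C_1,\dots,C_k$ be arbitrary nonempty compact sets of diameter at most $D$, and fix $x$ and $\rho>0$. For almost every tilt with $\eta<1$, and for every initial value, the sums $\Sigma a^n$ in Algorithm 1 almost surely converge to, or stop at, a point $\bar s\in S$ with the following properties.*

*(i) If $x$ is deep, and in particular if it has depth at least $(d-1)D+\beta$, then $\bar s=x$.*

*(ii) In all cases,*

$$(1-\eta)^2\|x-\bar s\|^2\le(\delta+\beta)^2+(1+\rho)(d-1)D^2.$$

*(iii) For two-piece sets, every $s^*\in P_S(x)$ satisfies*

$$\|\bar s-s^*\|\le2\sqrt{(1+\rho)(d-1)}\,D+\sqrt\eta\,\|x-\bar s\|.$$

*(iv) The convergence is linear if $\bar s\ne x$. For subanalytic sets and almost every $x$, it is also linear if $\bar s=x$.*

*Proof.* Convergence follows from Lemma 3.2. Claims (i)–(iii) are trivial if $\bar s=x$, so suppose $\bar r=x-\bar s\ne0$. Then $a^n$ converges linearly to a regular fixed point $\bar a$ with $H\succ0$. Put $u=\bar r/\|\bar r\|$ and $q_i=\bar r+\|\bar r\|^2v_i=\|\bar r\|^2p_i$.

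By (6) and Lemma 2.3(b), $\bar a_i$ is a strict local maximizer of $\langle q_i,\cdot\rangle$ for all but $d-1$ indices. For these indices, since $\beta(C_i)\le D$,

$$\sigma_{C_i}(\bar r)-\langle\bar r,\bar a_i\rangle\le\beta(C_i)\|\bar r\|+2D\|v_i\|\|\bar r\|^2.$$

For an exceptional index, the left side is at most $\|\bar r\|$ times the width of $C_i$ in direction $u$. By (1), it is also at most $\frac{1+\rho}2D^2+D\|v_i\|\|\bar r\|^2$. With $\Gamma=\frac{1+\rho}2(d-1)D^2$, summation gives

$$\sigma_K(\bar r)-\langle\bar r,\bar s\rangle\le\min\{\omega_{d-1}(u)\|\bar r\|,\Gamma\}+\beta\|\bar r\|+\eta\|\bar r\|^2.\tag{13}$$

The left side equals $\|\bar r\|^2+\|\bar r\|(\sigma_K(u)-\langle u,x\rangle)$. If $x$ is deep, (13) yields $\|\bar r\|^2\le\eta\|\bar r\|^2$, which is impossible. This proves (i).

In general $\sigma_K(u)-\langle u,x\rangle\ge-\delta$. Hence $X=(1-\eta)\|\bar r\|$ satisfies $X^2\le(\delta+\beta)X+\Gamma$. It follows that $X^2\le(\delta+\beta)^2+2\Gamma$, which is (ii).

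Now let $\beta=0$ and $y=P_K(x)$. The left side of (13) is at least $\langle\bar r,y-\bar s\rangle\ge\|y-\bar s\|^2$, so $\|y-\bar s\|\le\sqrt\Gamma+\sqrt\eta\,\|\bar r\|$. Letting $\eta,\rho\to0$ in (ii) shows that $\operatorname{dist}(x,S)^2\le\delta^2+(d-1)D^2$. Therefore $\|s^*-y\|^2\le\|x-s^*\|^2-\delta^2\le(d-1)D^2$. The triangle inequality gives (iii).

For the second half of (iv) we use generic transversality, as in Drusvyatskiy et al. (2015). Each compact subanalytic set has a finite Whitney stratification into analytic manifolds (van den Dries & Miller, 1996). By Sard's theorem, almost every $x$ is a regular value of $\Sigma$ on every product of strata. Take such an $x$, and suppose that $r(a^n)\to0$ and that $\tau_n+t_n\to0$ along a subsequence.

Along a further subsequence, $a^{n+1}\to\bar a$ and $r(a^n)/\|r(a^n)\|\to u$. In block $i$, the vector from $a_i^{n+1}$ to the point being projected is normal to the stratum of $a_i^{n+1}$. After multiplication by $(1+\rho)/\|r(a^n)\|$, it tends to $u$. Whitney's condition (a) makes $u$ normal to the stratum of $\bar a_i$ for every $i$. Then $x=\Sigma\bar a$ is a critical value, a contradiction. So $\liminf(\tau_n+t_n)>0$, and (8) gives $\log\|r(a^n)\|\le c-c'n$ with $c'>0$. □

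Both the threshold and the two-piece property are best possible. Say that an instance *fails at depth* $R$ if three things hold:

- $\mathbb B(x,R)\subset S$;
- (P) has a strict local minimizer $\bar a$ with nonzero residual;
- for each $\rho>0$, every run with $a^0-\bar a$, $v$ and $\tau_0$ small enough satisfies $\|r(a^n)\|\ge\|r(\bar a)\|$ for all $n$.

**Proposition 3.1.** *(a) Let $d\ge2$, $D>0$, $\beta\ge0$ and $0<R<(d-1)D+\beta$. Some instance with diameters at most $D$ and total defect $\beta$ fails at depth $R$.*

*(b) Let $C$ be any compact set without the two-piece property. For every $R>0$, some instance made of copies of $C$ and convex sets of smaller diameter fails at depth $R$.*

*Proof.* Fix an orthonormal basis $u_1,\dots,u_{d-1},u$, and call $\langle u,\cdot\rangle$ the height. For (a), take $d-1$ circles of diameter $D$, the $i$th in the plane spanned by $u_i$ and $u$, each with lowest point $0$. Add two-point sets $\{0,h_ju\}$ with $0<h_j\le D$ and $\sum_jh_j=\beta$. For (b), use Lemma 2.1 to position $C$ so that $0$ is a strict local, but not global, maximizer of height, and take many copies.

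In either case, a sum $y$ of highest points has height greater than $R$. Let $x=\alpha u$, with $\alpha>0$ so small that $\mathbb B(x-y,R)$ lies at negative height. Let $Q$ be the convex hull of this ball and $0$. Then $\langle u,q\rangle\le-c\|q\|$ on $Q$ for some $c>0$. Add $N$ copies of $Q/N$ to the instance, with $N$ large. Now $\mathbb B(x,R)\subset y+Q\subset S$.

We claim that $\bar a=0$ is a strict local minimizer. In case (b), every nearby $a\ne0$ has a sum of negative height, so $\|r(a)\|>\alpha$. In case (a), the two-point blocks cannot move locally. Let $z\in\mathbb R^{d-1}$ list the horizontal displacements of the circles, and let $q$ be the sum of the convex blocks. The circles rise by at most $2\|z\|^2/D$ in total, so

$$\|r(a)\|^2-\alpha^2\ge\Big(\frac12-\frac{4\alpha}D\Big)\|z\|^2+2\alpha c\|q\|-\|q\|^2.$$

For $\alpha<D/8$, this is positive for all small $a\ne0$.

For small $\alpha$, each set has $0$ as the unique projection of $x/(1+\rho)$. Fix a small compact neighborhood $O$ of $0$ in $\mathcal C$ on which $0$ is the only minimizer. By upper semicontinuity of projections, there is $\epsilon>0$ such that $\|a^n\|,\tau_n,\|v\|\le\epsilon$ implies $a^{n+1}\in O$. By (8),

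$$g(a^{n+1})+\tfrac{4k}\rho\tau_{n+1}^2\le g(a^0)+\tfrac{4k}\rho\tau_0^2+\eta.$$

If the right side is close enough to $g(0)$, this inequality and $a^{n+1}\in O$ force $\|a^{n+1}\|,\tau_{n+1}\le\epsilon$. By induction, the run stays in $O$. □

## 4. Alternative Algorithms

The established route to Shapley–Folkman accuracy is convex relaxation. Udell & Boyd (2016) select a relaxed solution with a random linear objective, a device related to our tilt. Dubois-Taine & d'Aspremont (2024) combine Frank–Wolfe steps with a Carathéodory reduction and prove complexity bounds. Relaxation needs no two-piece property, so Theorem 3.1(ii) matches its order of accuracy rather than improving on it. Rounding, however, leaves an error that further convex iterations do not remove, whereas Theorem 3.1(i) is exact.

Dey & Xu (2026) use local geometry to sharpen Shapley–Folkman estimates of the duality gap. Chandrasekaran et al. (2025) obtain exact convex reformulations when the Lagrangian maximizers can be selected continuously, which we do not assume. For unit-norm tight frames, sharper results are known on local minima (Benedetto & Fickus, 2003) and connectivity (Cahill et al., 2017). They rely on the algebra of that problem.

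For smooth sets, our counting argument also applies to approximate second-order points. This gives a nonasymptotic guarantee for standard Riemannian methods.

**Proposition 4.1.** *Let the $C_i$ be compact smooth submanifolds without boundary that have the two-piece property, and let $x$ have depth at least $dD$. Fix $o\in\mathcal C$ and $\varepsilon>0$, and put $\phi(a)=\frac12\|r(a)\|^2-\varepsilon\|a-o\|^2$. If the Riemannian gradient and Hessian on $\mathcal C$ satisfy*

$$\|\operatorname{grad}\phi(a)\|\le\varepsilon D\sqrt k,\qquad\operatorname{Hess}\phi(a)\succeq-\varepsilon I,$$

*then $\|r(a)\|^2\le3k\varepsilon D^2$.*

*Proof.* Split $-\nabla_i\phi=r+2\varepsilon(a_i-o_i)$ into a tangential part $t_i$ and a normal part $n_i$. Let $W_i$ be the Hessian of $-\langle n_i,\cdot\rangle$ on $C_i$ at its critical point $a_i$. The Hessian form of $\phi$ is

$$\|\Sigma e\|^2-2\varepsilon\|e\|^2+\textstyle\sum_i\langle e_i,W_ie_i\rangle.$$

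Suppose $d+1$ of the $W_i$ were not positive definite. One nonpositive direction from each would combine into a vector $e\ne0$ with $\Sigma e=0$, contradicting the Hessian bound.

By Lemma 2.1, all but $d$ blocks therefore maximize $\langle n_i,\cdot\rangle$ globally. For these blocks, $\sigma_{C_i}(r)-\langle r,a_i\rangle\le(\|t_i\|+2\varepsilon D)D$. Since $\sum_i\|t_i\|\le k\varepsilon D$, we obtain

$$\sigma_K(r)-\langle r,\Sigma a\rangle\le dD\|r\|+3k\varepsilon D^2.$$

By the depth assumption, the left side is at least $\|r\|^2+dD\|r\|$. □

On a fixed compact manifold, the Riemannian trust-region method finds such a point in $O(\varepsilon^{-3})$ iterations from any initial value (Boumal et al., 2019).

## 5. Applications

### 5.1. Learning with Many Nonconvex Constraints

Consider a model whose $m$ outputs average $k$ constrained components:

$$\min_{a\in\mathcal C}\ g(a)=f\Big(\frac1k\sum_{i=1}^kX_ia_i\Big).$$

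Suppose $f:\mathbb R^m\to\mathbb R$ is convex, $C^2$ and $\Lambda$-Lipschitz. Let the $X_i$ be linear maps and the $C_i$ be two-piece sets with $\operatorname{diam}(X_iC_i)\le D$.

**Corollary 5.1.** *On every trap, $g$ exceeds the minimum of the convex relaxation by at most $m\Lambda D/k$. If the sets lie on spheres, this holds at every local minimizer.*

*Proof.* The Hessian of $g$ has rank at most $m$. At the point supplied by Theorem 2.1, convexity bounds the excess by $\sum_i[\sigma_{C_i}(p_i)-\langle p_i,a_i\rangle]$. At most $m$ terms are nonzero, and each is at most $\Lambda D/k$. □

This is the order that the Shapley–Folkman theorem guarantees for the global minimum. It holds for all design matrices and for any mixture of the constraints listed in Section 2.

### 5.2. Unit-Modulus Least Squares

Let $\Phi\in\mathbb C^{m\times k}$ have independent standard complex Gaussian entries, and consider minimizing $\|x-\Phi z\|$ subject to $|z_i|=1$. Here $d=2m$, and $K=\{\Phi z:\|z\|_\infty\le1\}$ is the set of targets reachable when amplitudes may also vary.

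Mohammed & Larsson (2013) prove that accurate solutions exist for a fixed finite set of suitably scaled targets as $k\to\infty$ with $m$ fixed. Vu et al. (2022) prove local linear convergence of projected gradient descent. The following result is global and holds when $k$ is proportional to $m$.

**Corollary 5.2.** *There are absolute constants $c_1,c_2>0$ with the following property. If $k\ge c_1^2m$, then with probability at least $1-3e^{-c_2k}$, every*

$$x\in\big(1-c_1\sqrt{m/k}\big)K$$

*is deep. For each such $x$, every local minimizer has zero residual, the solution set is nonempty and connected, and Algorithm 1 with a tilt drawn from a density almost surely drives the residual to zero.*

*Proof.* We have $\sigma_K(u)=\|\Phi^*u\|_1$, and the width of the $i$th circle is $2|(\Phi^*u)_i|$. With probability at least $1-2e^{-k}$, the bound $\|\Phi\|\le c_0\sqrt k$ holds for an absolute constant $c_0$ (Vershynin, 2018, Theorem 4.4.5). On this event, $\omega_{2m}(u)\le2c_0\sqrt{2mk}$ for all unit $u$, and $\sigma_K$ is $c_0k$-Lipschitz.

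For a fixed unit $u$, the entries of $\Phi^*u$ are independent, and each has modulus at least $\frac12$ with probability $e^{-1/4}>\frac34$. Hoeffding's inequality gives $\sigma_K(u)\ge k/4$ with probability at least $1-e^{-k/8}$. Take a union bound over a net of mesh $1/(8c_0)$ and size $e^{O(m)}$. For large $c_1$, this gives $\sigma_K\ge k/8$ on the whole sphere, with the stated probability. Consequently

$$\sigma_K(u)-\langle u,x\rangle\ge c_1\sqrt{mk}/8\ge\omega_{2m}(u).$$

Apply Corollary 2.1, Theorem 2.2 with $Q=\{x\}$ and $\ell=1$, and Theorem 3.1. □

## 6. Discussion

Adding many sets always brings their sum close to its convex hull, but it does not always make projection accessible to local search. The obstruction is visible in each set separately, as a strict local maximum of a linear function that is not global. Without that obstruction, traps obey the Shapley–Folkman bound, sublevel sets above a comparable level are connected, and perturbed block descent solves the problem exactly at deep points. With it, failure occurs at every depth.

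Several limits remain. We have no global iteration bound for Algorithm 1, and its linear rate depends on the tilt and on the limit point. Proposition 4.1 gives such a bound only for smooth sets and a second-order method. The example in Section 1 shows that the unperturbed algorithm can fail from a particular initial value, but we do not know when random initialization alone suffices. Finally, sparsity and integrality constraints typically have positive defect. For them, Proposition 3.1 shows that a guarantee independent of $k$ requires a different method.
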